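# Quasi-Polynomial State Aggregation for Planar Blocks in Distributed Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents share a Markov decision process by dividing its states, each would like to replace its block by a small model that is accurate whatever the other agents' values turn out to be. We show that this is possible for blocks that can be drawn in a disc with their exits on the rim. Let $k$ bound the numbers of entries and exits, and the numbers of controls and successors of each stochastic state, and let $H=1/(1-\alpha)$ for the discount factor $\alpha$. A model of size $(2kH/\varepsilon)^{O(\log(2kH/\varepsilon))}$ then reproduces the optimal costs at the entries to within $\varepsilon$, for all exit costs in $[0,1]$. The bound does not depend on the number of states, and the block may contain arbitrarily large undiscounted deterministic subnetworks. Without planarity, $e^{\Omega(k)}$ bits are needed even for constant $H$ and $\varepsilon$. The main tool is an exact bang-bang principle for planar Bellman equations. For a planar network divided into such blocks, with nonnegative costs and optimal costs at most one, one broadcast per agent gives the optimal cost of every state to within $\varepsilon$.

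## I. Introduction

Aggregation replaces many states of a dynamic program by a few. Vertovec and Margellos [1] use it to limit communication: each agent owns a block of states and represents it to the others by one number. Their error bound is of the type in [2], [3], and is proportional to the variation of the optimal cost within a block. Further iteration does not remove this error. This raises the question of how much an agent must say about its block for the others to reach any prescribed accuracy.

The difficulty is that the best policy inside a block depends on the values at its $k$ exits, which the owner does not know. Policy caches and macro-actions [4], [5] cover the possible exit values, and the general bounds on their size are exponential in $k$. Compositional verification [6] approximates the corresponding $k$-dimensional Pareto sets. Iterative methods avoid a summary but need repeated exchanges, whose number is studied in [8]. Planarity has been used to obtain short boundaries [7].

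The closest compression results concern planar distances [9]–[11], where there is control but no chance. For planar chains without control, hitting probabilities are totally positive [12]. In either case a $k\times k$ matrix describes the block. With control and chance together, the block computes a concave function of $k$ variables. To our knowledge, no bound independent of the number of states and subexponential in both $k$ and $H$ was known for such planar blocks.

The contributions are as follows.

1. Every block satisfying Assumption 2.1 below has an $\varepsilon$-accurate reduced model of quasi-polynomial size. Exponential size is needed if planarity is dropped.
2. As seen from any $r$ states of a planar block, arbitrary exit costs in $[0,1]$ are exactly equivalent to a pattern of at most $6r$ runs of zeros and ones. This is a nonlinear analogue of the canonical representations for Tchebycheff systems [13], and does not depend on $H$.
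3. A planar routing problem with bounded costs, in which removing any one block leaves the network connected, can be solved with one broadcast per agent.

The proof borrows portals on separating paths from [9], a separator construction from [14], [15], and a majority argument from sample compression [16].

The size bound has content when many states lie within about $H$ random events of the entries. This happens when deterministic moves are undiscounted or neighbourhoods grow quickly. On a lattice with every move discounted, truncation already gives polynomial size.

Section II gives the model and the algorithms, and Section III analyses them. Section IV treats routing and the nonplanar lower bound. Section V concludes.

## II. Problem Setup

### A. Blocks of a multi-agent Markov decision process

Fix $\alpha\in(0,1)$ and $H=1/(1-\alpha)$. A *block* is a finite directed graph $G$ with three kinds of states.

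- The *exits* $t=1,\dots,k$ have no outgoing arcs and carry costs $x_t$.
- A *stochastic* state $i$ has controls $u$, real costs $g(i,u)$, and probabilities $p(i,u,j)$ with $\sum_jp(i,u,j)\le1$. It has an arc to every possible successor. Its moves are discounted.
- A *deterministic* state $i$ may follow any of its arcs, at a real cost $g(i,j)$ and without discounting.

Some non-exit states are designated as *entries*. Without deterministic states, this is an agent's block in [1]. With them, $H$ is a horizon for random events only.

Let $d(i,c)$ be the least cost of a path from $i$ to $c$ on which all states before $c$ are deterministic. We set $d(i,i)=0$, and $d(i,c)=\infty$ if there is no such path.

**Assumption 2.1.**

- (a) Every cycle of deterministic states has positive cost, and every deterministic state can reach a stochastic state or an exit.
- (b) There are at most $k$ entries. Every stochastic state has at most $k$ controls and at most $k$ successors.
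- (c) $G$ can be drawn without crossings in a closed disc, with the exits in order on its boundary.

The optimal cost $V^x$ solves $V^x(t)=x_t$ at the exits and
$$
V^x(i)=\begin{cases}\min_u\{g(i,u)+\alpha\sum_jp(i,u,j)V^x(j)\},& i\text{ stochastic},\\ \min_c\{d(i,c)+V^x(c)\},& i\text{ deterministic},\end{cases}
$$
where $c$ ranges over stochastic states and exits. Substituting the second line into the first gives a contraction, so the solution is unique.

At a deterministic state, $V^x(i)=\min_j\{g(i,j)+V^x(j)\}$. A minimizing arc is called *tight* for $x$. By (a), tight arcs form no cycle. Put
$$B^x(i)=\min_{c\text{ stochastic}}\{d(i,c)+V^x(c)\}.$$
At every non-exit state,
$$V^x(i)=\min\{B^x(i),\ \min_t[d(i,t)+x_t]\}.\tag{1}$$

A *reduced model* has a state set $Q$ containing the entries and exits. For each non-exit $i\in Q$ it stores the distances $d(i,t)$ and a list $F(i)$ of *options*. An option is an affine function $f(v)=a+\sum_{j\in Q}\nu_jv(j)$ with $\nu\ge0$ and $\sum_j\nu_j\le\alpha$. The model's value is the unique solution of $\hat V^x(t)=x_t$ and
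$$\hat V^x(i)=\min\Big\{\min_{f\in F(i)}f(\hat V^x),\ \min_t[d(i,t)+x_t]\Big\}.\tag{2}$$
Its *size* is the number of reals stored.

### B. Distributed solution by reduced models

Suppose the states of a process without exits are divided among $q$ agents. Each arc leaving a block is given its own exit, and the heads of incoming arcs are the entries.

**Algorithm 1: One-broadcast solution**

1. Each agent reduces its block by Algorithm 2 and broadcasts the result.
2. Each agent identifies every exit with the entry to which it leads, and solves the combined equations (2).
3. Each agent solves its own block, using these values as exit costs.

Algorithm 2 needs some notation. Paths, connectivity and neighbours refer to the undirected graph unless stated otherwise. We write $N(K)$ for the neighbours of a set $K$ outside $K$, and $N[K]=K\cup N(K)$.

*Normalization.* Replace the costs by
$$g(i,j)+V^0(j)-V^0(i),\qquad g(i,u)+\alpha\sum_jp(i,u,j)V^0(j)-V^0(i).$$
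This subtracts $V^0$ from every $V^x$, preserves cycle costs, and makes all costs nonnegative. The change is undone at the end. By Lemma 3.3 below, for $x\in[0,1]^k$ we then have
$$0=V^0\le V^x\le V^{\mathbf 1}\le1.$$

*Patterns.* A step function $h:[0,k]\to\{0,1\}$ defines exit costs $x_t=\int_{t-1}^th$. Let $\mathcal S_m$ be the set of vectors obtained from functions with at most $m$ runs. This set is compact, and $\mathcal S_{2k}=[0,1]^k$.

Fix $\delta\in(0,1/2)$. Let $\mathcal Y_m\subset\mathcal S_m$ be obtained by allowing jumps only at multiples of $1/\lceil2m/\delta\rceil$. Rounding the jumps shows that every point of $\mathcal S_m$ is within $\delta/2$ of $\mathcal Y_m$ in the maximum norm. Also
$$|\mathcal Y_m|\le M_m:=2(k\lceil2m/\delta\rceil+1)^m.$$
We use the parameters
$$
\begin{gathered}
M=M_{36},\qquad b=\lceil4\ln M\rceil,\qquad m=6b,\\
W=(4H\ln(1/\delta)+3)M,\qquad n_0=6(2W/\delta+1).
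\end{gathered}
$$
Let $s$ be the least odd integer above $8\ln n_0$. Let $\mathcal W$ be the set of pointwise medians of $V^{y_1},\dots,V^{y_s}$, with $y_1,\dots,y_s\in\mathcal Y_{36}$.

*Lengths and lobes.* The *length* of an edge $ij$ is
$$\sum_{y\in\mathcal Y_{36}}|V^y(i)-V^y(j)|.$$
A state is *active* if $V^{\mathbf1}(i)\ge\delta$. Let $A$ be the set of active states; it contains the exits.

For $\theta>0$, the positive and negative *$\theta$-lobes* of a pair $(x,y)$ are the components of the subgraphs induced by $\{V^x-V^y\ge\theta\}$ and $\{V^x-V^y\le-\theta\}$. For pairs in $[0,1]^k$, the $\delta$-lobes lie in $A$.

The *forest of $(x,y)$* is built in two stages. Inside each $\delta$-lobe, take a shortest-path forest rooted at that lobe's exits. Then attach the remaining active states by a shortest-path forest in $G[A]$, grown from all lobes and exits. Lemma 3.5 shows that the result spans $A$. A *root path* joins a state to the exit of its tree.

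**Lemma 2.2 (standard; see [14], [15]).** *Take a spanning forest of $G[A]$ rooted at the exits, and a set $R\subseteq A$ containing the exits. There is a union $\mathrm{Cut}(R)\supseteq R$ of at most $6|R|$ root paths such that, for each component $K$ of $G[A]-\mathrm{Cut}(R)$, its neighbours in $G[A]$ lie on at most six root paths.*

*Proof.* Join all exits to a new root outside the disc, and triangulate. The edges outside the spanning tree form a spanning tree of the dual graph. Giving each triangle the union of its corners' three root paths defines a tree decomposition [14].

Mark one bag containing each state of $R$, and close the marked set under lowest common ancestors. At most $2|R|$ bags are now marked, and each component of the unmarked part of the decomposition tree is adjacent to at most two of them [15]. Take the union of the marked bags, without the new root. Each $K$ occurs in only one unmarked component, and its neighbours lie in the adjacent marked bags. ∎

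**Algorithm 2: Block reduction**

1. For every pair in $\mathcal Y_m\times\mathcal Y_m$, apply Lemma 2.2 to its forest, with $R$ the set of exits. Let $S_1$ be the union of the resulting root paths. Divide each path greedily into subpaths of length at most $\delta$, called *pieces*.
2. Apply Lemma 2.2 to any one of these forests, with $R$ consisting of the exits and the first states of the pieces. Call the result $S_2$, and divide its paths into pieces too. Put $S=S_1\cup S_2$.
3. Call the exits and the first states of all pieces *centres*. Partition $S$ into connected *clusters* by a shortest-path forest in $G[S]$ rooted at the centres. Write $\rho(i)$ for the centre of $i$.
4. Call the components of $G[A]-S$ *pockets*. The *type* $\Gamma(P)$ of a pocket is the set of centres whose clusters contain a neighbour of $P$.
5. In each cluster containing a stochastic state, fix one such state $c^*$. Let $Q$ consist of the centres, the entries, and the successors of these fixed states.
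6. Give each non-exit $i\in Q$ the following options, omitting those of infinite cost.
   - (i) The constant $\min_c d(i,c)$, over inactive stochastic states $c$.
   - (ii) For each fixed state $c^*$ and each of its controls $u$, the function
     $$v\mapsto\min_cd(i,c)+g(c^*,u)+\alpha\sum_jp(c^*,u,j)v(j),$$
     where $c$ ranges over the stochastic states in the cluster of $c^*$.
   - (iii) For each type $\Gamma$ and each $w\in\mathcal W$, the option defined next.

For a pocket $P$ and $c\in P$, let $\phi_P(c;v)$ be the optimal cost from $c$ when the process stops on leaving $P$. It pays $v(\rho(j))$ on reaching $j\in S$, and zero on reaching an inactive state.

Among pockets $P$ of type $\Gamma$ and stochastic states $c\in P$, choose a pair minimizing $d(i,c)+\phi_P(c;w)$. Fix a stationary policy in $P$ that is optimal for $w$. Option (iii) is $d(i,c)$ plus the cost of this policy from $c$, as a function of $v$. It is affine, with nonnegative weights supported on $\Gamma$. The weights sum to at most $\alpha$ because $c$ is stochastic.

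## III. Algorithm Analysis

We first state the two results of this section.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $0<\varepsilon\le1$, and put $\Lambda=\ln(2kH/\varepsilon)$. Run Algorithm 2 with $\delta=c_0\varepsilon/(H\Lambda)$, for a sufficiently small absolute constant $c_0>0$. The reduced model has size $e^{O(\Lambda^2)}$, and*
$$|\hat V^x(i)-V^x(i)|\le\varepsilon\qquad\text{for all }i\in Q\text{ and }x\in[0,1]^k.$$

**Theorem 3.2 (bang-bang principle).** *Let Assumptions 2.1(a) and (c) hold, and let $Z$ be any set of $r\ge1$ states. For every $x\in[0,1]^k$ there is $y\in\mathcal S_{6r}$ with $V^y=V^x$ on $Z$.*

We prove Theorem 3.2 first. It reduces questions about all exit costs to the patterns that Algorithm 2 examines.

**Lemma 3.3.** *In any block satisfying Assumption 2.1(a), let $\Delta=V^x-V^y$ and suppose $\Delta(i)>0$. There is a directed path from $i$ to an exit, called a ridge, along which $\Delta$ does not decrease. It leaves deterministic states by arcs tight for $y$, and $\Delta$ grows by a factor of at least $1/\alpha$ on leaving each stochastic state.*

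*Consequently, $V^x$ is monotone and $1$-Lipschitz in $x$ for the maximum norm, and every lobe contains an exit.*

*Proof.* An arc $ij$ tight for $y$ gives $\Delta(i)\le\Delta(j)$. At a stochastic state, a control optimal for $y$ gives
$$\Delta(i)\le\alpha\sum_jp(i,u,j)\Delta(j),$$
so some successor has $\Delta(j)\ge\Delta(i)/\alpha$. These moves cannot cycle, and therefore reach an exit $t$ with $x_t-y_t\ge\Delta(i)$. For negative lobes, interchange $x$ and $y$. ∎

A *$\theta$-alternation of length $2r$ through $Z$*, for a pair $(x,y)$, is a sequence of exits $t_1<\dots<t_{2r}$ lying alternately in positive and negative $\theta$-lobes, each of which meets $Z$. Either sign may come first. Planarity gives the implication
$$\text{such an alternation exists}\ \Longrightarrow\ Z\text{ meets at least }r+1\text{ distinct }\theta\text{-lobes}.\tag{3}$$
To see this, list the lobes containing $t_1,\dots,t_{2r}$. Consecutive terms differ. There is no subsequence of the form $a,a',a,a'$ with $a\ne a'$, since disjoint connected subgraphs of a disc cannot join interlaced boundary points. A sequence with these properties on $n$ symbols has length at most $2n-1$ [17]. Hence $n\ge r+1$.

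**Lemma 3.4 (exchange).** *Let $n\ge6r$. Suppose that no pair in $\mathcal S_n$ has a $\theta$-alternation of length $2r$ through $Z$. Then for every $x\in\mathcal S_n$ there is $y\in\mathcal S_{6r}$ with $|V^x-V^y|\le n\theta/2$ on $Z$.*

*Proof.* Let $h$ represent $x$ with more than $6r$ and at most $n$ runs. It suffices to remove two runs while changing the values on $Z$ by less than $\theta$.

For $j=1,\dots,2r$, let $R_j$ be run number $3j-1$. Put $\sigma_j=1$ if $h=0$ on $R_j$, and $\sigma_j=-1$ otherwise. These signs alternate.

For a probability vector $\mu\in\mathbb R^{2r}$, flip $h$ on the initial fraction $\mu_j/\max_l\mu_l$ of each $R_j$. A partial flip only extends the preceding run. At least one $R_j$ is flipped completely, which removes two runs. Call the resulting exit costs $x_\mu$. The function $\Delta_\mu=V^{x_\mu}-V^x$ is continuous in $\mu$.

Suppose that $\max_Z|\Delta_\mu|\ge\theta$ for every $\mu$. Let $C_j$ be the set of $\mu$ for which some path from $Z$ to an exit $t$ satisfies two conditions:

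- $\sigma_j\Delta_\mu\ge\theta$ along the path;
- $[t-1,t]$ overlaps $R_j$ in positive length.

There are finitely many paths, so $C_j$ is closed.

Given $\mu$, Lemma 3.3 provides a sign $\sigma$ and a path from $Z$ to an exit $t$ along which $\sigma\Delta_\mu\ge\theta$. Since $\sigma(x_\mu-x)_t>0$, a run $R_j$ with $\sigma_j=\sigma$ and $\mu_j>0$ overlaps $[t-1,t]$. Thus every $\mu$ belongs to some $C_j$ with $\mu_j>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma [18] states that closed subsets of a simplex with this covering property have a common point. At that point we obtain exits $t_1\le\dots\le t_{2r}$, ordered as the runs are. Consecutive exits have opposite signs, so the inequalities are strict. This is a forbidden alternation for $(x_\mu,x)$. ∎

*Proof of Theorem 3.2.* Lobes are disjoint, so $Z$ meets at most $r$ of them. By (3), Lemma 3.4 applies for every $\theta>0$, with $n=\max\{2k,6r\}$. Let $\theta\to0$ and use the compactness of $\mathcal S_{6r}$. ∎

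From now on, costs are normalized and $x\in[0,1]^k$. If $i$ and $j$ are joined by a path of length at most $\lambda$, then
$$|V^y(i)-V^y(j)|\le\lambda\quad(y\in\mathcal Y_{36}),\qquad |V^x(i)-V^x(j)|\le\lambda+\delta.\tag{4}$$
The first inequality follows from the definition of length. For the second, apply Theorem 3.2 to $\{i,j\}$ and round the resulting pattern to $\mathcal Y_{36}$.

Every $i\in S$ is within distance $\delta$ of its centre. Therefore
$$|V^x(i)-V^x(\rho(i))|\le2\delta.\tag{5}$$
The clusters are thus valid aggregates for all exit costs at once.

**Lemma 3.5.** *Each forest in Algorithm 2 spans $A$, has root paths of length at most $2W$, and has no tree meeting two $\delta$-lobes of its pair. Moreover, for every pocket $P$, with neighbourhoods taken in $G[A]$:*

- *(a) no pair in $\mathcal S_m$ has a $2\delta$-alternation of length $12$ through $N[P]$;*
- *(b) $\Gamma(P)$ can be divided into at most $n_0$ groups of diameter at most $5\delta$.*

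*Proof.* Consider a ridge, for a pair in $[0,1]^k$, that starts where $\Delta\ge\delta$. Since $\Delta\le1$, it contains at most $L=H\ln(1/\delta)$ stochastic states.

Each of its at most $L+1$ deterministic stretches is tight for one exit-cost vector, and so has total cost at most one. Along such a stretch, any $V^y$ decreases by at most one in total. It therefore increases by at most two in total. Each remaining arc changes $V^y$ by at most one. Summing over $y\in\mathcal Y_{36}$, the ridge has length at most $(4L+3)M=W$.

Ridges stay in their lobes, so the first stage of the forest has depth at most $W$. Ridges of $(\mathbf1,0)$ join every active state to an exit within $A$. The second stage therefore spans $A$ and adds at most $W$ to the depth. It adds no lobe states, so each tree meets at most one lobe.

(a) Suppose that a pair in $\mathcal S_m$ has such an alternation. Round it to a pair in $\mathcal Y_m$. The difference of the two value functions changes by at most $\delta$, so the rounded pair has a $\delta$-alternation through $N[P]$. By (3), $N[P]$ meets at least seven of its $\delta$-lobes.

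On the other hand, $P$ lies in a component $K$ left by Step 1 for that pair. The set $N(K)$ lies in at most six trees. Since $K$ contains no exit, the root path of each state in $K$ passes through $N(K)$. Hence $N[K]\supseteq N[P]$ lies in those six trees and meets at most six lobes. This is a contradiction.

(b) Let $K$ now be the component of $G[A]-S_2$ containing $P$. A state of $N(P)$ lies either in $N(K)$ or in $K\cap S_1$. In the second case, it belongs to a piece from Step 1. That piece starts in $S_2$, and so passes through $N(K)$.

Every centre in $\Gamma(P)$ is thus within distance $2\delta$ of $N(K)$. The six root paths containing $N(K)$ divide into at most $n_0$ subpaths of length at most $\delta$. Group the centres by a subpath within distance $2\delta$. ∎

The next lemma shows that few vectors of values can occur around a pocket.

**Lemma 3.6.** *Put $\eta=(m+15)\delta$. For every pocket $P$ and every $x\in[0,1]^k$, some $w\in\mathcal W$ satisfies $|w-V^x|\le\eta$ on $\Gamma(P)$.*

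*Proof.* Call $y\in\mathcal Y_{36}$ *correct* at a centre $i$ if $|V^y(i)-V^x(i)|\le(m+4)\delta$.

We first show that, for any $b$ centres in $\Gamma(P)$, some $y$ is correct at all of them. Choose a neighbour of $P$ in each of their clusters. Theorem 3.2 gives $x'\in\mathcal S_m$ with $V^{x'}=V^x$ at these neighbours. Lemmas 3.4 and 3.5(a), with $r=6$ and $\theta=2\delta$, give $x''\in\mathcal S_{36}$ with $|V^{x''}-V^{x'}|\le m\delta$ on $N[P]$. Rounding $x''$ to $\mathcal Y_{36}$ adds $\delta/2$. Passing from the neighbours to the centres adds at most $3\delta$, by (4).

Let $Z$ contain one centre from each group of Lemma 3.5(b). For every distribution on $Z$, some $y$ is incorrect with probability at most $1/4$. Otherwise, the probability that some $y$ is correct at all of $b$ independent samples would be at most $M(3/4)^b<1$, contrary to the previous paragraph.

By the minimax theorem, there is a distribution on $\mathcal Y_{36}$ that is incorrect at each $i\in Z$ with probability at most $1/4$. Draw $s$ independent samples from it. By Hoeffding's inequality, the probability that a majority is incorrect at some $i\in Z$ is at most $n_0e^{-s/8}<1$. Hence some median $w\in\mathcal W$ is within $(m+4)\delta$ of $V^x$ on $Z$.

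Within a group, (4) shows that $V^x$ varies by at most $6\delta$. Each $V^y$ with $y\in\mathcal Y_{36}$ varies by at most $5\delta$, and so does their median. Adding these errors gives $\eta$. ∎

**Lemma 3.7.** *Put $\zeta=2\eta+4\delta$. For every non-exit $i\in Q$ and every $x\in[0,1]^k$,*
$$\Big|\min_{f\in F(i)}f(V^x)-B^x(i)\Big|\le\zeta,$$
*unless both terms are infinite.*

*Proof.* Every stochastic state $c$ is inactive, lies in a cluster, or lies in a pocket. We compare each class of options with the corresponding part of the minimum defining $B^x(i)$.

For inactive $c$ we have $0\le V^x(c)<\delta$, so option (i) has error at most $\delta$.

For $c$ in a cluster, (5) gives $|V^x(c)-V^x(c^*)|\le4\delta$. Minimizing over the controls of $c^*$, options (ii) have error at most $4\delta$.

For $c$ in a pocket $P$, apply Lemma 3.3 to the stopped problem. Together with (5), it gives
$$|\phi_P(c;V^x)-V^x(c)|\le2\delta.\tag{6}$$
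A fixed policy costs at least the optimum. So every option (iii), with its chosen pair $(P,c)$, satisfies
$$f(V^x)\ge d(i,c)+\phi_P(c;V^x)\ge B^x(i)-2\delta.$$

Conversely, take any pocket $P$ and stochastic state $c\in P$ with $d(i,c)<\infty$. Choose $w$ by Lemma 3.6, and let $f$ be the option for $\Gamma(P)$ and $w$. Then
$$
\begin{aligned}
f(V^x)&\le f(w)+\eta\\
&\le d(i,c)+\phi_P(c;w)+\eta\\
&\le d(i,c)+V^x(c)+2\eta+2\delta.
\end{aligned}
$$
The first line holds because the weights of $f$ are supported on $\Gamma(P)$. The second is the minimizing choice made in defining $f$. The third uses Lemma 3.3 and (6). ∎

*Proof of Theorem 3.1.* By (1) and Lemma 3.7, $V^x$ satisfies (2) up to an error of $\zeta$. The right side of (2) is an $\alpha$-contraction, so $|\hat V^x-V^x|\le H\zeta$ on $Q$. Since $m=O(\Lambda+\ln(1/c_0))$, a sufficiently small $c_0$ gives
$$H\zeta\le\varepsilon/2.\tag{7}$$

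It remains to count. We have $M,W,n_0=e^{O(\Lambda)}$ and $m,s=O(\Lambda)$. Hence both $|\mathcal Y_m|$ and $|\mathcal W|\le M^s$ are $e^{O(\Lambda^2)}$.

Step 1 uses at most $6k|\mathcal Y_m|^2$ root paths, each with at most $2W/\delta+1$ pieces. Step 2 increases the number of pieces by a factor $e^{O(\Lambda)}$. The number $n$ of centres is therefore $e^{O(\Lambda^2)}$, and $|Q|\le(k+1)n+k$.

Clusters and pockets are disjoint connected sets. Three pockets cannot all be adjacent to the same three clusters, since that would give a $K_{3,3}$ minor. Hence there are $O(n^3)$ types, however many pockets there are.

Each state thus has $O(kn+n^3|\mathcal W|)$ options, each stored with at most $|Q|+1$ numbers. ∎

The fixed-point and minimax arguments appear only in the analysis. Algorithm 2 itself uses graph operations and solutions of ordinary dynamic programs.

## IV. Application to Traffic Routing

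### A. Planar road networks

Represent a junction with predictable outgoing roads by a deterministic state. Represent one with random outcomes, such as a possible closure, by a stochastic state. A destination is a stochastic state with zero cost and no successors. Each agent holds one region. Write $J^*$ for the optimal cost in the whole network.

**Corollary 4.1.** *Consider a planar process without exits that satisfies Assumption 2.1(a), has nonnegative costs, and has $J^*\le1$. Divide it among $q$ agents so that removing any one block leaves a connected graph. Let $k$ bound the numbers of arcs entering and leaving each block, and the numbers of controls and successors of each stochastic state.*

*For $0<\varepsilon\le1$, Algorithm 1 gives every agent $J^*$ on its block to within $\varepsilon$. Each agent broadcasts once, using $e^{O(\Lambda^2)}\log(2q)$ bits.*

*Proof.* Contract the complement of a block to one vertex, and remove a small disc around that vertex from the sphere. This gives the drawing required by Assumption 2.1(c). On the block, $J^*=V^x$, where $x$ lists the values of $J^*$ at the heads of the leaving arcs.

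Let $D(i,e)$ be the least cost of reaching the entry $e$ from $i$ by concatenating the broadcast exit distances. Set $D(i,i)=0$. The combined model solves $v=Tv$, where
$$(Tv)(i)=\min_e\Big\{D(i,e)+\min_{f\in F(e)}f(v)\Big\}$$
and $e$ ranges over $i$ and the entries. The map $T$ is an $\alpha$-contraction.

Split an optimal route to the first stochastic state at its last boundary crossing. This gives
$$J^*(i)=\min_e\{D(i,e)+B^x(e)\},$$
with $B^x(e)$ computed in the block of $e$. Lemma 3.7 now yields $|TJ^*-J^*|\le\zeta$.

For transmission, note that $0\le V^0\le J^*\le1$. After the normalization is undone, all option constants are therefore at least $-1$. Truncate finite distances and option constants at $3$. This leaves $TJ^*$ unchanged, because any affected candidate has value at least $2$.

Let $n_Q$ bound $|Q|$ in every block. Round costs up and weights down to multiples of
$$\gamma=\frac{\varepsilon}{2H(qk+n_Q+2)}.$$
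A cheapest concatenation uses at most $qk$ distances, so rounding changes $TJ^*$ by at most $\varepsilon/(2H)$. By (7), the computed fixed point is within $\varepsilon$ of $J^*$. By Lemma 3.3, Step 3 preserves this bound. Each transmitted number or label needs $O(\Lambda^2+\log(2q))$ bits. ∎

No assumption is made on how much $J^*$ varies within a region. The bound is asymptotic and its constants are large; no numerical performance is claimed.

### B. Networks with crossings

A routine counting argument shows that planarity cannot be dropped.

**Proposition 4.2.** *Let $k$ be even and $\alpha=1/2$. There is a family of one-entry blocks satisfying Assumptions 2.1(a) and (b) with the following property. Any encoding that determines the entry's value to within less than $1/16$, for all $x\in[0,1]^k$, needs at least $e^{k/16}-1$ bits on some member.*

*Proof.* Choose greedily $n\ge e^{k/16}$ binary words of length $k/2$, any two of which differ in at least a quarter of their positions. This is possible because, by Hoeffding's inequality, each word excludes at most a fraction $e^{-k/16}$ of all words.

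Pair the exits. Word $j$ selects one exit from each pair, giving a set $E_j$. For a nonempty $I\subseteq\{1,\dots,n\}$, let the entry be a deterministic state that chooses any $j\in I$. It then moves to a stochastic state whose successor is uniform on $E_j$. All transition costs are zero.

Let $x$ be zero on $E_j$ and one elsewhere. The entry's value is zero if $j\in I$, and at least $\alpha/4=1/8$ otherwise. All $2^n-1$ sets $I$ therefore need different encodings. ∎

## V. Conclusion

A planar block with its exits on one face can be replaced by a model whose size is quasi-polynomial in $k$, $H$ and $1/\varepsilon$, and independent of the number of states. For general blocks, exponential size is unavoidable. The difference comes from the bang-bang principle, which lets a limited family of exit costs stand in for all of them.

We have not shown that the size bound is optimal. It remains open whether polynomial size is possible, and whether the dependence on $H$ can be removed from Theorem 3.1, as it is absent from Theorem 3.2.
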